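\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\snr}{E_{\mathrm{s}}/N_0}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\Q}{Q}

\begin{document}
\title{Intrinsic Versus Extrinsic Error-and-Erasure Decoding of High-Rate GLDPC Codes: Thresholds for Large $t$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Product-like codes can exploit a ternary channel output by filling the erasures of each component word with a random pattern and with its complement. This decoder has been analyzed under extrinsic message passing (EMP). In this paper, we determine its threshold under the simpler intrinsic message passing (IMP), including all miscorrections. We consider the random generalized LDPC ensemble with degree-two variable nodes and primitive $t$-error-correcting BCH component codes. The results hold to first order for large $t$, with a component length that is large depending on $t$ and with unlimited iterations. On the Gaussian channel with optimized quantizer, EMP tolerates $t$ hard-decision errors per component word, like binary decoding. IMP with the same component decoder tolerates $\sqrt{3}\,t$. If the decoder's limit on the number of erasures is removed, IMP tolerates $t\sqrt{\log_2 t}$, and miscorrections prevent any further first-order gain. The gains require a number of iterations exponential in $t$. We determine the exponent for channels whose mean numbers of errors and erasures are proportional to $t$.
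\end{abstract}

\section{Introduction}
Receivers for high-speed optical links have little power to spend on forward error correction. Product codes~\cite{Elias} and staircase codes~\cite{Smith} suit this setting, as their decoders only exchange hard decisions between algebraic component decoders. Part of the loss caused by hard-decision decoding (HDD) can be recovered if the receiver marks unreliable bits as erasures.

Rapp and Schmalen~\cite{RS} analyzed this approach by extending the density evolution (DE) of Jian, Pfister and Narayanan~\cite{JPN} to ternary messages. Their error-and-erasure decoder (EaED) fills the erasures with a random pattern and with its complement and decodes both words. In~\cite{RS}, the pattern is random only to make the decoder symmetric. The analysis requires extrinsic message passing (EMP). For the intrinsic message passing (IMP) used in practice, the simulations in~\cite{RS} do not follow the DE, and the EaED gains almost nothing. EMP is usually found to be the better of the two~\cite{JPN,MiaoEMP}.

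However, a new pattern is a new attempt. Miao, Rapp and Schmalen~\cite{MiaoDRS} observed that repeated attempts raise the success probability of a genie-aided EaED, and they showed by simulation that random patterns help a decoder with miscorrection detection. The error rate of a single EaED is calculated in~\cite{MiaoBCH}, and several patterns per decoding are used in~\cite{MiaoLow}. Without a genie, each attempt is also a new chance to miscorrect. This raises the question of how much noise the plain EaED tolerates under IMP if we simply keep iterating.

The available methods do not answer this question. The analyses of IMP through cores of random graphs~\cite{Justesen,HagerDE} exclude miscorrections. The threshold in~\cite{Mirri} includes them under an independence assumption. Expansion and counting arguments~\cite{SS,Zemor,Burshtein} are rigorous, but give only sufficient conditions. None of these works treats the random filling of erasures.

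In this paper, we answer the question for the generalized LDPC (GLDPC) ensemble that models product codes in~\cite{RS}. We prove bounds that match to first order for large $t$ and sufficiently long $t$-error-correcting BCH codes. Let $\lambda$ and $\mu$ be the mean numbers of errors and erasures per component word, and let the EaED attempt words with at most $K\ge 2t$ erasures. To first order, the decodable channels are
\begin{align*}
 \text{EMP:}&\quad \lambda+\mu/2<t,\\
 \text{IMP:}&\quad \lambda<t\ \text{ and }\ \mu<\min\{K,\,t\log_2t\}.
\end{align*}
Thus, the usual ranking is reversed in this regime. For the decoder of~\cite{RS}, which has $K=2t$, IMP tolerates $\sqrt3$ times the hard-decision error rate of EMP on the Gaussian channel. The limit $t\log_2t$ is the point at which guessing all erasures becomes less likely than a miscorrection. We also show that these gains need exponentially many iterations in $t$.

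\section{Background}
Throughout, $\log$ has base $2$ and $h$ is the binary entropy function.

\subsection{GLDPC Codes}
\subsubsection{Component Code}
The component code is the binary primitive narrow-sense BCH code of length $n=2^\nu-1$ and design distance $2t+1$. Its positions are the nonzero elements of $\FF=\mathrm{GF}(2^\nu)$, which we call \emph{labels}. We identify a binary word with its support $W$. Its syndrome is
\[
 \sigma(W)=\sum_{z\in W}(z,z^3,\dots,z^{2t-1})\in\FF^t .
\]
We call $\vec s\in\FF^t$ \emph{decodable} if it is the syndrome of a set $\fl(\vec s)$ of at most $t$ labels. This set is unique. For other $\vec s$, let $\fl(\vec s)=\emptyset$. The bounded distance decoder (BDD) flips the positions $\fl(\sigma(W))$ if $\sigma(W)$ is decodable and fails otherwise. As $n\to\infty$, the fraction $2^{-\nu t}\sum_{i\le t}\binom ni$ of decodable syndromes tends to
\[
 q\coloneqq 1/t! .
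\]

\subsubsection{Ensemble}
There are $m$ constraint nodes (CNs) of degree $n$, half of them rows and half of them columns. The $N=nm/2$ row sockets are matched to the column sockets uniformly at random. This gives a bipartite multigraph $G$ whose edges are the code bits. Permuting the sockets of a CN does not change the distribution. Hence, we may assume that, given $G$, each CN labels its edges by an independent uniform bijection. The rate is at least $1-2t\nu/n$.

\subsubsection{Message Passing}
Odd iterations decode all rows and even iterations all columns. Under IMP, each edge stores one value of $\{0,?,1\}$, initially its channel value. A CN decodes the values on its edges and overwrites them with the result. The CNs of one iteration share no edges, so we process them one at a time. Under EMP, the value sent on an edge is computed after replacing the input on this edge by its channel value~\cite{JPN,RS}.

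\begin{remark}
In~\cite{RS}, the CNs are not divided into rows and columns, and all of them are updated in each iteration. For a fixed number of iterations and $m\to\infty$, a message has the same computation tree in both models. The limiting bit error probabilities, and thus the thresholds, are therefore the same.
\end{remark}

\subsection{Error-and-Erasure Decoding}
\subsubsection{Channel}
Each bit is independently flipped with probability $\delta$ or erased with probability $\epsilon$, where $\delta\le1-\delta-\epsilon$. We write $\lambda=n\delta$ and $\mu=n\epsilon$. Our main example is the Gaussian channel with inputs $\pm1$ whose outputs in $[-T,T]$ are erased. With $g=\sqrt{2\snr}$, it has
\begin{equation}\label{eq:awgn}
 \lambda=n\Q(g+gT),\qquad \lambda+\mu=n\Q(g-gT).
\end{equation}
We measure its noise by $c\coloneqq n\Q(g)$, the mean number of hard-decision errors per component word.

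\subsubsection{Decoder}
The EaED with erasure limit $K\in\{2t,2t+1,\dots,\infty\}$ treats a word $\vec y\in\{0,?,1\}^n$ as follows.
\begin{enumerate}
 \item If $\vec y$ has more than $K$ erasures, return $\vec y$.
 \item Form two \emph{test words} by filling the erasures with new uniform random bits and with their complement. Apply the BDD to both.
 \item If both fail, return $\vec y$. Otherwise, return the resulting codeword that is closest to $\vec y$ on the unerased positions, with ties broken at random.
\end{enumerate}
For $K=2t$, this is the decoder of~\cite{RS}. A word with $D$ errors and $E$ erasures is corrected if $2D+E\le2t$ \cite[Thm.~1]{RS}. The performance does not depend on the transmitted codeword \cite[Thm.~2]{RS}. Both proofs apply to every $K\ge2t$, and we assume that the all-zero codeword is sent.

One execution of the EaED is a \emph{call}. A call \emph{accepts} if step~3 produces a codeword, and it \emph{miscorrects} if this codeword is nonzero. The test word that led to the codeword is the \emph{selected} one. It is convenient to let each call draw a fill bit for every edge of its CN and to use only those on erased edges.

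\section{Threshold Analysis}
\subsection{High-Rate Regime}
Let $\rho^{(\ell)}$ be the bit error probability after $\ell$ iterations in the limit $m\to\infty$, where an erasure counts as half an error. Decoding \emph{succeeds} if $\rho^{(\ell)}\to0$ and \emph{fails} if $\inf_\ell\rho^{(\ell)}>0$.

A statement holds \emph{in the high-rate regime} if it holds for all $t\ge t_0$ and $n\ge n_0(t)$. Here, $t_0$ and $n_0$ may depend on the constants fixed in the statement, but not otherwise on $K$ or the channel. A term $o(1)$ becomes arbitrarily small if first $t$ and then $n$ is chosen large. A term $o_n(1)$ vanishes as $n\to\infty$ for fixed $t$. ``With high probability'' (w.h.p.) refers to $m\to\infty$.

The channel capacity $C$ satisfies
\begin{equation}\label{eq:cap}
 1-C=\epsilon+(1-\epsilon)\,h\Big(\frac{\delta}{1-\epsilon}\Big)\ge\epsilon+\delta .
\end{equation}
If $\lambda+\mu>2t\nu$, the rate exceeds $C$, and every decoder fails by Fano's inequality. In the proofs, we therefore assume
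\begin{equation}\label{eq:bounded}
 \lambda+\mu\le2t\nu .
\end{equation}

\subsection{Syndromes and Small Subgraphs}
The first lemma is a conditional form of the familiar miscorrection probability $1/t!$ (see, e.g.,~\cite{Justesen}).

\begin{lemma}\label{lem:syn}
Let $W,W'$ be fixed sets of edges at a uniformly labeled CN, with $|W\cup W'|\le\sqrt n$ and $|W\setminus W'|>t$. Given the labels of $W'$, the syndrome of $W$ is decodable with probability $q+o_n(1)$.
\end{lemma}
\begin{proof}
Choose $t+1$ edges of $W\setminus W'$ and condition on all other labels of $W\cup W'$. Up to $o_n(1)$ in total variation, the chosen labels are independent and uniform on $\FF$. The Carlitz--Uchiyama bound~\cite[Ch.~9]{MS} states that
$|\sum_{z\in\FF}(-1)^{\operatorname{Tr}f(z)}|\le(\deg f-1)2^{\nu/2}$
for polynomials $f$ of odd degree. Hence, each nontrivial Fourier coefficient of the syndrome of $t+1$ independent labels has modulus at most $(2t\,2^{-\nu/2})^{t+1}$. By the Cauchy--Schwarz inequality and Parseval's identity, its distance from the uniform distribution on $\FF^t$ is at most $2^{\nu t/2}(2t\,2^{-\nu/2})^{t+1}=o_n(1)$.
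\end{proof}

The second lemma is a standard property of random graphs.

\begin{lemma}\label{lem:sparse}
Let $2\le\kappa\le a\le n$ and $\alpha=\kappa^2/(200a^2)$. Mark each edge of $G$ independently with probability $a/n$. Then w.h.p.:
\begin{enumerate}
 \item[(a)] Every nonempty set $S$ of at most $\alpha m$ CNs spans fewer than $\kappa|S|$ marked edges.
 \item[(b)] Every set $B$ of at most $\alpha m/2$ CNs lies in a set $\bar B$ with $|\bar B|\le2|B|$ such that each CN outside $\bar B$ has fewer than $2\kappa$ marked edges to $\bar B$.
\end{enumerate}
\end{lemma}
\begin{proof}
A given set of $s\le\alpha m$ CNs spans $k=\lceil\kappa s\rceil\ge 2s$ or more marked edges with probability at most
\[
 \binom{sn}{k}\Big(\frac{sn}{N}\cdot\frac an\Big)^k\le\Big(\frac{2eas}{\kappa m}\Big)^{2s}.
\]
Multiplying by $\binom ms\le(em/s)^s$ gives at most $(s/(2\alpha m))^s$. The sum over $1\le s\le\alpha m$ tends to $0$, which proves (a). For (b), repeatedly add to $B$ a CN with at least $2\kappa$ marked edges to the current set. After $|B|$ additions, the set would violate (a).
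\end{proof}

\subsection{Codeword Changes Under IMP}
An edge is \emph{noisy} if its channel value is not $0$. Let $D_v$ and $E_v$ be the numbers of channel errors and erasures at CN $v$, and let $d_v=D_v+E_v$.

Noisy edges are \emph{active} from the start. Any other edge becomes active when a CN first sets it to $1$, and it then stays active. We say that this CN \emph{activates} it. A noisy edge is \emph{intact} until it is first set to $0$. A CN \emph{repairs} an edge if it changes an intact edge from $1$ to $0$.

A \emph{move} of $v$ is its first accepting call, or an accepting call whose codeword differs from the previous one of $v$. Only moves activate or repair edges, at most $t$ per move. The next lemma bounds the number of moves, however long the decoder runs. Its proof counts disagreements between local codewords, an idea also used for locally testable codes~\cite{Dinur}.

\begin{lemma}\label{lem:moves}
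At any time during IMP, the following holds.
\begin{enumerate}
 \item[(a)] At most $(t+1)m$ moves have been made.
 \item[(b)] Let $S$ be a set of CNs such that no active edge joins $S$ to a CN outside $S$ that has miscorrected. Then the CNs of $S$ have made at most $\sum_{v\in S}(d_v+t+1)$ moves.
\end{enumerate}
\end{lemma}
\begin{proof}
Let each CN \emph{hold} a word, namely its last accepted codeword, or its channel word if there is none. The stored value of an edge is always held by at least one of its two CNs. An edge is a \emph{conflict} if one of them holds $0$ on it and the other holds $1$. Initially, there are no conflicts.

Before the first move of $v$, its neighbors hold the stored values of its edges. After this move, the conflicts at $v$ are the unerased positions that it has flipped. Hence, a first move adds at most $t$ conflicts.

Consider a later move of $v$ from $\vec c$ to $\vec c'$. The input $\vec y$ is binary, and the Hamming distances satisfy $\mathrm d(\vec y,\vec c')\le t<\mathrm d(\vec y,\vec c)$. The conflict indicator of an edge $e$ at $v$ changes by at most
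\[
 \ind{y_e\ne c'_e}-\ind{y_e\ne c_e}.
\]
This is an equality if the neighbor holds $y_e$. Otherwise $y_e=c_e$, and the expression is the trivial bound $\ind{c_e\neq c'_e}$. Summing over $e$ shows that the number of conflicts drops by at least one. Thus, there are at most $tm$ later moves, which proves (a).

For (b), count only the conflicts on edges incident to $S$. Inactive edges have never been conflicts. An outside CN with an active edge to $S$ has at most replaced its channel word by the zero word, which affects only noisy edges. Outside CNs have therefore added at most $\sum_{v\in S}d_v$ conflicts, and the claim follows as before.
\end{proof}

By (a), a uniformly chosen CN $v$ satisfies
\begin{equation}\label{eq:active}
 \Ex[\text{edges ever active at }v]\le\lambda+\mu+2t(t+1).
\end{equation}
With \eqref{eq:bounded}, this number exceeds $\sqrt n$ with probability $o_n(1)$.

\subsection{Decodable Channels}
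\begin{theorem}\label{thm:emp}
Fix $\eta\in(0,1)$. In the high-rate regime, for every $K\ge2t$, EMP succeeds if $\lambda+\mu/2\le(1-\eta)t$ and fails if $\lambda+\mu/2\ge(1+\eta)t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:emp}.
\end{proof}

Under EMP, a CN that does not accept falls back to the channel value, so a good guess is soon forgotten. Under IMP, it is kept. This leads to our main result.

\begin{theorem}\label{thm:imp}
Fix $\eta\in(0,1)$ and let $M=\min\{K,\,t\log t\}$. In the high-rate regime, the following holds for every $K\ge2t$.
\begin{enumerate}
 \item[(a)] IMP succeeds if $\lambda\le(1-\eta)t$ and $\mu\le(1-\eta)M$. Moreover, w.h.p.\ all bits are correct after $t^t+O(\log\log m)$ iterations.
 \item[(b)] IMP fails if $\lambda\ge(1+\eta)t$ or $\mu\ge(1+\eta)M$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:succ} and~\ref{app:fail}.
\end{proof}

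For (a), we use Lemma~\ref{lem:moves} to confine all miscorrections to small clusters, which are cleared once the surrounding CNs are decoded. For (b), we show that a CN with more than $t\log t$ erasures usually miscorrects before it guesses well. The wrong fills then become errors that later miscorrections do not repair.

\section{Results}
\subsection{Noise Threshold}
For the Gaussian channel, let $c^\ast$ be the supremum of $c$ over all pairs $(\snr,T)$ for which decoding succeeds.

\begin{theorem}\label{thm:awgn}
In the high-rate regime, for every $K\ge2t$,
\[
 c^\ast_{\mathrm{EMP}}=(1+o(1))\,t,\qquad
 c^\ast_{\mathrm{IMP}}=(1+o(1))\sqrt{t(t+M)} .
\]
\end{theorem}
\begin{proof}
Suppose that $c\ge1$ and that $\lambda+\mu$ is bounded in terms of $t$. The function $f=-\ln\Q$ satisfies $f'(u)\ge u$ and $0\le f''\le1$. Let $z=gT$. By \eqref{eq:awgn}, $g-z\to\infty$ as $n\to\infty$, while
\[
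 z(g-z)\le f(g)-f(g-z)=\ln\frac{\lambda+\mu}{c}
\]
stays bounded. Hence $z=o_n(1)$. Since $0\le f(g+z)+f(g-z)-2f(g)\le z^2$, we obtain
\[
 c^2=(1+o_n(1))\,\lambda(\lambda+\mu).
\]
Moreover, every fixed pair $\lambda\ge1$, $\mu\ge0$ arises from some $(\snr,T)$ if $n$ is large. It remains to maximize $\lambda(\lambda+\mu)$ over the bounded regions of Theorems~\ref{thm:emp} and~\ref{thm:imp}, with $\eta$ arbitrarily small. For EMP, $\lambda(\lambda+\mu)\le(\lambda+\mu/2)^2$ with equality at $\mu=0$. For IMP, the maximum is at the corner $(t,M)$.
\end{proof}

\begin{table}[t]
\centering
\caption{First-order thresholds in the high-rate regime}
\label{tab:thr}
\begin{tabular}{lcc}
\hline
Component decoder & EMP & IMP\\
\hline
HDD ($T=0$) & $t$ & $t$\\
EaED, $K=2t$ & $t$ & $\sqrt3\,t$\\
EaED, $K=\infty$ & $t$ & $t\sqrt{\log t}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:thr} lists the main cases. The proof also gives the quantizer. Since $f'(u)/u\to1$, the log-likelihood ratio $4T\snr=2gz$ at the quantizer boundary tends to $\ln(1+\mu/\lambda)$. At the corner for $K=2t$, this is $\ln3$. Thus, a bit is erased if its hard decision is wrong with posterior probability at least $1/4$.

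\begin{remark}
A gap to capacity remains. By \eqref{eq:cap}, the channel with $\lambda=t\ge3$ and $\mu=t\nu$ has $C>1-2t\nu/n$. As $f$ is convex, it corresponds to $c\ge t\sqrt{\log n}$. The EaED without erasure limit attains this expression with $t$ in place of $n$.
\end{remark}

\subsection{Number of Iterations}
A word with $xt$ errors and $yt$ erasures is corrected by a pattern with at most $(1-x)t$ wrong bits. The exponent of the waiting time for such a pattern is
\[
 R(x,y)\coloneqq y\Big(1-h\Big(\min\Big\{\frac12,\frac{1-x}{y}\Big\}\Big)\Big).
\]
This is a rate-distortion function, as in the analysis of multiple decoding attempts for a single algebraic code~\cite{NPN}. It also governs the iterative decoder.

\begin{theorem}\label{thm:iter}
Fix $x\in(0,1)$, $0<y<y'$ and $\beta>0$. Let $\lambda=xt$, $\mu=yt$ and $K\ge\max\{2,y'\}\,t$. In the high-rate regime, IMP behaves as follows.
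\begin{enumerate}
 \item[(a)] If $\beta>R(x,y)$, then w.h.p.\ all bits are correct after $2^{\beta t}+O(\log\log m)$ iterations.
 \item[(b)] If $\beta<R(x,y)$, then for $m\to\infty$ the expected fraction of CNs that accept within $2^{\beta t}$ iterations is $o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iter}.
\end{proof}

We have $R(x,y)=0$ exactly if $x+y/2\le1$, which is the region of EMP. Every fixed point $(x,y)$ outside this region therefore costs exponentially many iterations. Since $R(x,y)\le y$, the factor $\sqrt3$ is approached with $4^t+O(\log\log m)$ iterations.

\section{Conclusions \& Outlook}
We determined the first-order thresholds of the EaED on the GLDPC ensemble for large $t$ and long BCH codes, without assumptions on miscorrections. In this regime, the random filling of erasures gives IMP a gain that EMP does not have. The gain is bounded first by the erasure limit of the decoder and, once this limit is removed, by miscorrections.

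Our constants are not optimized, and we make no claim for the small $t$ and few iterations used in practice. In particular, the results do not conflict with the simulations in~\cite{RS} for $t=3$ and $20$ iterations. It remains open for which $t$ IMP first overtakes EMP, and whether the results carry over to deterministic product codes and to staircase codes.

\appendices
\section{Proof of Theorem~\ref{thm:emp}}\label{app:emp}
In DE, the incoming messages of a CN are independent~\cite[Sec.~III]{RS}. Let $\delta_{\mathrm m}$ and $\epsilon_{\mathrm m}$ be their error and erasure probabilities, let $u=\delta_{\mathrm m}+\epsilon_{\mathrm m}$, and let $u'$ be the next value of $u$. For a word of $n$ such messages with $D$ errors and $E$ erasures, set $P=\Prob(2D+E\ge2t-1)$.

A position with a noisy channel value is corrected if the other positions satisfy $2D+E\le2t-2$, so it stays nonzero with probability at most $P$. Next, sum over all positions $k$ the probability of output $1$ at $k$ given input $0$ at $k$. This sum equals $(1-u)^{-1}$ times the expected number of zeros that the EaED flips in a word of $n$ messages. That expectation is at most $tP$. Hence, for $u\le1/2$,
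\begin{equation}\label{eq:de}
 nu'\le(\lambda+\mu+2t)P .
\end{equation}
By \eqref{eq:bounded} and induction, $nu\le2t(\nu+1)$ in all iterations.

Let $\lambda+\mu/2\le(1-\eta)t$. In the first iteration, $P$ is exponentially small in $t$ by the Chernoff bound, so $nu'\le1$. The event in $P$ requires $t$ nonzero messages. For $nu\le1$, \eqref{eq:de} therefore gives $nu'\le4t(nu)^t/t!\le nu/2$, and decoding succeeds.

Let $\lambda+\mu/2\ge(1+\eta)t$. We show by induction that $\delta_{\mathrm m}\ge(1-\eta/4)\delta$ and $\epsilon_{\mathrm m}\ge(1-\eta/4)\epsilon$. Under this hypothesis, the weight of a test word outside position $k$ is binomial with mean between $(1+\eta/3)t$ and $2t(\nu+1)$. It lies in $(t,\sqrt n-1]$ with probability $1-o(1)$, and the ones are placed uniformly. By Lemma~\ref{lem:syn} with $W'=\{k\}$, the call accepts with probability at most $2q+o(1)\le\eta/4$, whatever the channel value at $k$ is. If it does not accept, it sends the channel value. This completes the induction, so decoding fails.\hfill$\square$

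\section{Alternative Descriptions of IMP}\label{app:alt}
\subsection{Deferred Labels}
The result of a call, as a set of labels, depends only on the labels of the active edges. Given the past, the inactive edges of a CN are thus matched uniformly to its unused labels. We may therefore assign labels only when they are needed.

Give each CN $v$ a uniformly ordered list $Z_v$ of all labels and a uniformly ordered list $O_v$ of its edges, all independent.
\begin{itemize}
 \item The noisy edges of $v$, in a fixed order, receive the first labels of $Z_v$.
 \item An edge that is activated by its other CN receives the first unused label of $Z_v$.
 \item If $v$ returns a $1$ at an unused label, this label goes to the first inactive edge of $O_v$, which becomes active.
\end{itemize}
All list entries inspected earlier are used or active, so each choice is uniform among the remaining ones. Hence, the decoding process has the correct distribution. If $v$ has at most $a$ active edges, only the first $a$ entries of each list have been inspected.

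\subsection{Muted CN}
For a CN $v$, the \emph{muted process} is IMP in which every call of $v$ returns its input. It is independent of the labeling and the fill bits of $v$. Up to and including the input of the first accepting call of $v$, it agrees with the true process.

\section{Proof of Theorem~\ref{thm:imp}(a)}\label{app:succ}
We use deferred labels. We fix a graph $G$ that satisfies Lemma~\ref{lem:sparse}(a) with $a=n$ and $\kappa=2$. For large $m$, every set of $1\le s\le(n+1)\log m$ CNs then spans fewer than $2s$ edges.

\subsection{Regular CNs}
Let $r=\lfloor\eta t/4\rfloor$, $s_0=\lfloor(1-\eta/4)t\log t\rfloor$ and $L=t2^{s_0}$. A CN $v$ is \emph{regular} if it has the following properties.
\begin{enumerate}
 \item[R1)] $D_v\le\lambda+\eta t/2$ and $E_v\le\mu+\frac\eta2\max\{\mu,t\}$.
 \item[R2)] No set of more than $t$ of the first $s_0$ labels of $Z_v$ has a decodable syndrome.
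 \item[R3)] In one of the first $L$ calls of $v$, at most $t-D_v-r$ of the fill bits for its $E_v$ channel erasures are $1$.
\end{enumerate}
For large $t$, R1 implies $E_v\le K$, $D_v+r\le t$ and $d_v+r\le s_0$.

By the Chernoff bound, R1 fails with probability exponentially small in $t$. By Lemma~\ref{lem:syn}, R2 fails with probability at most $2^{s_0}\cdot2q\le e^{-t}$. Given channel values that satisfy R1, R3 fails with probability at most $(1-2^{-s_0})^L\le e^{-t}$. Hence, there is $\gamma=\gamma(\eta)>0$ with
\begin{equation}\label{eq:irr}
 \Prob(v\text{ is irregular})\le e^{-\gamma t},
\end{equation}
even if the channel values of up to $16$ edges of $v$ are prescribed.

We maintain a growing set $X$ of CNs. Before decoding, the irregular CNs are added one at a time. Then, and again after each call, we add CNs with more than $r$ active edges to $X$, one at a time, until none is left.

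\emph{A CN outside $X$ does not miscorrect.} Indeed, by induction, all earlier miscorrections were made by CNs of $X$. An active edge of $v\notin X$ is thus noisy or was activated by a CN of $X$. There are at most $d_v+r\le s_0$ such edges, and they carry the first labels of $Z_v$. By R2, a test word of $v$ either has weight at most $t$ or is not decodable.

\emph{A CN that never enters $X$ returns zero from its $L$-th call on.} Apart from at most $r$ edges, its inputs are channel values or zeros. In the call given by R3, one test word therefore has weight at most $t$. The call accepts and returns zero. All later inputs have weight at most $r$ and are corrected.

\subsection{Size of the Clusters}
A \emph{cluster} is a connected component of the graph formed by $X$ and the active edges within $X$. We show that w.h.p.\ no cluster ever has more than $\log m$ CNs.

Consider the first call or addition to $X$ that produces a cluster $S$ of size $s>\log m$. Such a step only merges clusters through the edges of a single CN, so $s\le(n+1)\log m$. Each regular CN of $S$ has more than $r$ edges to CNs of $S$ that entered $X$ earlier. Hence, at most $2s/r\le s/2$ CNs of $S$ are regular.

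Let $\Delta=\sum_{v\in S}d_v$, and let $w\ge1$ be the smallest integer with $\Delta\le wt^2s$. Let $a_v$ be the current number of active edges at $v$. All CNs that have miscorrected lie in $X$. Thus, Lemma~\ref{lem:moves}(b) applies to $S$, and every activated edge incident to $S$ was activated by a CN of $S$. This gives
\[
 \sum_{v\in S}a_v\le\Delta+2t\big(\Delta+(t+1)s\big)\le bs,\qquad b\coloneqq3wt^3 .
\]
Choose a rooted spanning tree of $S$ that consists of active edges. Each tree edge has one of three types: noisy, activated by the parent, or activated by the child. For this tree, these types, $w$ and $(a_v)$, the following events occur.
\begin{enumerate}
 \item[W1)] The tree edges of the first type are noisy. Every other tree edge is among the first $a_v$ entries of $O_v$, where $v$ is the CN given by its type.
 \item[W2)] At least $s/2$ CNs of $S$ are irregular, and $\Delta\ge(w-1)t^2s$.
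\end{enumerate}
We now fix all these choices and apply a union bound.

Let $k_v$ be the number of children of $v$, and let $j_v\le k_v+1$ be the number of tree edges assigned to $O_v$. We use $\lambda+\mu\le b$, $x^j\le j!\,e^x$ and $k+1\le2^k$ to get
\begin{align}
 \Prob(\mathrm{W1})&\le\Big(\frac bn\Big)^{s-1}\prod_{v\in S}\Big(\frac{a_v}{b}\Big)^{j_v}\nonumber\\
 &\le\Big(\frac bn\Big)^{s-1}(2e)^s\prod_{v\in S}k_v!\,.\label{eq:w1}
\end{align}

For W2, condition on the lists $O_v$ and on the channel values of the fewer than $2s$ edges spanned by $S$. These determine W1. The CNs of $S$ are now irregular independently, and at most $s/4$ of them have more than $16$ spanned edges. By \eqref{eq:irr}, W2 has conditional probability at most $2^se^{-\gamma ts/4}$. Furthermore, $\Ex[e^\Delta]\le e^{4s+2(\lambda+\mu)s}\le e^{t^2s}$, so this probability is also at most $e^{-(w-2)t^2s}$. We use the first bound for $w\le2$ and the second for $w\ge3$. For large $t$,
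\begin{equation}\label{eq:w2}
 \Prob(\mathrm{W2}\mid\mathrm{W1})\le e^{-\gamma wts/16}.
\end{equation}

There are at most $4^s$ sequences of child numbers in breadth-first order. Each belongs to at most $m\prod_v\binom n{k_v}\le mn^{s-1}/\prod_vk_v!$ rooted trees in $G$. There are at most $3^s$ choices of types and $\binom{bs+s}{s}\le(2eb)^s$ choices of $(a_v)$. By \eqref{eq:w1} and \eqref{eq:w2}, the total probability for given $s$ and $w$ is at most
\[
 m\big(48e^2b^2e^{-\gamma wt/16}\big)^s\le m\,4^{-ws}
\]
if $t$ is large. The sum over $w\ge1$ and $s>\log m$ is $O(1/m)$, as required.

\subsection{Decoding of the Clusters}
The set $X$ and the active edges only grow, so we may consider their final state. Let $U_\ell$ be the set of CNs that are called in iteration $\ell$ and do not return zero. For $\ell\ge2L$, we have $U_\ell\subseteq X$.

A CN of $U_{\ell+1}$ has more than $t$ nonzero inputs. Each lies on an active edge to a CN of $U_\ell$, which is in the same cluster. For a cluster $S$ and $u_\ell=|U_\ell\cap S|$, the sparsity of $G$ gives
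\[
 (t+1)u_{\ell+1}\le2(u_\ell+u_{\ell+1}).
\]
For $t\ge5$, this means $u_{\ell+1}\le u_\ell/2$. Summing over the clusters yields $\rho^{(2L+j)}\le2^{-j}$. Since $|S|\le\log m$, all bits are correct after $2L+O(\log\log m)$ iterations. Finally, $2L\le t^t$ for large $t$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:imp}(b)}\label{app:fail}
We show that the expected number of edges that are never set to $0$ is at least a positive constant times $m$. By Lemma~\ref{lem:moves}(a), there are at most $t(t+1)m$ repairs. The expected number of channel errors is $\lambda m/2$, so this settles the case $\lambda>t^3$. From now on, $\lambda\le t^3$.

\subsection{Miscorrections Rarely Repair Edges}
In this subsection, we also assume $\mu\le t^3$, and we use deferred labels. Let $A=t^{10}$. For a set $I\subset\{1,\dots,A\}$ of size $t+1$, let $P_I$ be the set of entries of $Z_v$ with index in $I$. Let $\Lambda_0$ consist of the others among the first $A$ entries, and define
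\[
 \Lambda_{i+1}=\Lambda_i\cup\bigcup_{W\subseteq\Lambda_i}\fl\big(\sigma(P_I)+\sigma(W)\big).
\]
We call $v$ \emph{tame} if it never has more than $A$ active edges and $\Lambda_{A+1}\cap P_I=\emptyset$ for all $I$.

Given $\Lambda_0$, the set $\Lambda_{A+1}$ depends only on $\sigma(P_I)$, and its size is bounded in terms of $t$. A set of $t+1$ labels is determined by its syndrome and one of its elements. Hence, only $O(n^t)$ of the $\binom{n-A+t+1}{t+1}$ equally likely sets $P_I$ meet $\Lambda_{A+1}$. Together with \eqref{eq:active} and Markov's inequality, this shows that the expected fraction of CNs that are not tame is at most $4t^{-7}$.

\begin{lemma}\label{lem:tame}
Let $v$ be tame.
\begin{enumerate}
 \item[(a)] Let $P$ be a set of $t+1$ noisy edges at $v$. If the selected test words of the first $j$ accepting calls of $v$ are all $1$ on $P$, then so are the returned codewords.
 \item[(b)] The CN $v$ repairs at most $3t$ edges.
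\end{enumerate}
\end{lemma}
\begin{proof}
The labels of $P$ form some $P_I$. Suppose that $v$ has so far activated edges in $i$ of these calls. By induction, the labels of its active edges outside $P$ lie in $\Lambda_i$, and the labels flipped in the next of these calls lie in $\Lambda_{i+1}$. Since $i\le A$, no label of $P$ is flipped. This proves (a).

The first accepting call repairs at most $t$ edges. The edges of $v$ that are still intact afterwards have the value $1$. Let $P^\ast$ contain those that were $1$ in the selected test word. There are at most $t$ others. By (a), $v$ repairs no edge of $P^\ast$ while more than $t$ of them are intact. This proves (b).
\end{proof}

A CN that is not tame repairs at most $d_v$ edges. As $\Ex[d_v^2]\le5t^6$, the Cauchy--Schwarz inequality bounds the expected contribution of these CNs by $m\sqrt{20/t}\le m$. Thus,
\begin{equation}\label{eq:repairs}
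 \Ex[\text{number of repairs}]\le(3t+1)m\quad\text{if }\lambda,\mu\le t^3 .
\end{equation}

\subsection{The Case $\mu<(1+\eta)t\log t$}
By assumption, $\lambda\ge(1+\eta)t$ or $\mu\ge(1+\eta)K$. In the first case, mark the channel errors and set $(a,k)=(\lambda,t)$. In the second, mark the erasures and set $(a,k)=(\mu,K)$.

Let $B$ contain the CNs that are not tame or have fewer than $(1-\eta/4)a$ marked edges. Then $\Ex|B|=o(1)m$. We apply Lemma~\ref{lem:sparse}(b) with $\kappa=\eta a/16$, so that $\alpha$ depends only on $\eta$. With probability at least $1/2$, it yields a set $\bar B$ whose complement $Y$ contains at least $m/2$ CNs. Each of them is tame and has more than $(1-3\eta/8)a>k$ marked edges within $Y$.

None of these edges is ever changed. Consider the first call that changes one. If they are erasures, this call sees more than $K$ erasures and returns its input. If they are errors, the call contradicts Lemma~\ref{lem:tame}(a), applied to $t+1$ of them that include the changed edge. Hence, decoding fails.

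\subsection{The Case $\mu\ge(1+\eta)t\log t$}
Let $E_0=(1-\eta/4)\mu\ge(1+\eta/2)t\log t$. Choose $\theta=\theta(\eta)\in(0,1/4)$ with $(1-h(2\theta))(1+\eta/2)\ge1+\eta/4$. For large $t$, we have $\theta E_0\ge t$. By the Chernoff bound, $E_0$ or more uniform bits contain at most $2\theta E_0$ ones with probability at most
\[
 \xi\coloneqq t^{-(1+\eta/4)t}.
\]
A CN is \emph{lucky} if its first accepting call sees at least $E_0$ erasures but sets fewer than $\theta E_0$ of them to $1$.

\subsubsection{Lucky CNs Are Rare}
We show that their expected fraction is $o(1)$. By \eqref{eq:active}, we may disregard CNs that ever have more than $\sqrt n$ active edges. Condition on the muted process of $v$. Consider the calls of $v$ at which it sees between $E_0$ and $K$ erasures and has at most $\sqrt n$ active edges. If $v$ is lucky, its first accepting call is one of them.

Let $J=t\cdot t!$. If this call is among the first $J$ of them, one of its test words has fewer than $\theta E_0+t\le2\theta E_0$ ones on the erasures. This has probability at most $2J\xi=o(1)$.

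Otherwise, there are $J$ such calls, and none of them accepts. Let $W_1,\dots,W_J$ be their first test words. Let $I_j$ indicate that $|W_j|>t$ and that $W_j$ has a decodable syndrome. For $i\ne j$, the events $|W_j|\le t$ and $|W_i\mathbin{\triangle}W_j|\le2t$ each have probability at most $\xi$. If $|W_i\mathbin{\triangle}W_j|>2t$, one of the two set differences has more than $t$ elements. We apply Lemma~\ref{lem:syn} given the fill bits and obtain, up to terms $o_n(1)$,
\[
 (1-\xi)q\le\Ex[I_j]\le q,\qquad\Ex[I_iI_j]\le q^2+\xi q .
\]
The second moment inequality gives
\[
 \Prob\Big(\sum_jI_j>0\Big)\ge\frac{(1-\xi)^2}{1+1/t+\xi\,t!}-o_n(1)=1-o(1).
\]
Hence, this possibility also has probability $o(1)$.

\subsubsection{Many Erasures Are Filled Wrongly}
Let $V$ be the number of channel erasures that are never filled or whose first binary value is $1$. Apply Lemma~\ref{lem:sparse} to the erasures, with $a=\mu$ and $\kappa=\eta\mu/16$, and let $s=\lfloor\alpha m\rfloor$. The sum $\Gamma=\sum_v|E_v-\mu|$ has mean at most $m\sqrt\mu$. By Markov's inequality, with probability at least $1/2$, Lemma~\ref{lem:sparse}(a) holds, $\Gamma\le\kappa s$, and at most $s/4$ CNs are lucky. Assume this event.

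If fewer than $s$ CNs ever accept, then
\[
 V\ge(\mu m-\Gamma)/2-(\mu s+\Gamma)\ge\mu m/4 .
\]
Otherwise, let $S$ be the first $s$ CNs that accept, and let $E'_v$ be the number of erasures in the first accepting call of $v$. The sum $\sum_{v\in S}(E_v-E'_v)$ counts the channel erasures spanned by $S$ and is less than $\kappa s$. Therefore,
\[
 \sum_{v\in S}\max\{\mu-E'_v,0\}\le2\kappa s=\eta\mu s/8,
\]
so at most $s/2$ CNs of $S$ have $E'_v<E_0$. At least $s/4$ of the others are not lucky, and $V\ge\theta E_0s/4$.

In both cases, $V$ is at least a constant times $\mu m$. Thus, $\Ex[V]\ge\zeta\mu m$ for some $\zeta=\zeta(\eta)>0$. An edge counted in $V$ is never set to $0$ unless it is repaired. The expected number of repairs is $o(1)\mu m$, by \eqref{eq:repairs} if $\mu\le t^3$ and by the bound $t(t+1)m$ otherwise. Hence, decoding fails.\hfill$\square$

\section{Proof of Theorem~\ref{thm:iter}}\label{app:iter}
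For $p\le1/2$, the probability that $E$ uniform bits contain at most $pE$ ones is at most $2^{-E(1-h(p))}$, and this exponent is tight as $E\to\infty$. Let $\eta>0$ be sufficiently small in terms of $x$, $y$, $y'$ and $\beta$.

For (a), we repeat Appendix~\ref{app:succ} with $L=\lfloor2^{\beta t}/2\rfloor$. Only the estimate for R3 changes. Under R1, we have $t-D_v-r\ge(1-x-\eta)t$ and $E_v\le(y+\eta\max\{y,1\})t$. By the continuity of $R$, each call satisfies the condition in R3 with probability at least $2^{-\beta't}$ for some fixed $\beta'<\beta$. Hence, R3 fails with probability at most $\exp(-L2^{-\beta't})\le e^{-t}$, and (a) follows.

For (b), let $L=\lceil2^{\beta t}\rceil$. Let $B$ contain the CNs $v$ with one of the following properties.
\begin{enumerate}
 \item $D_v<(x-\eta)t$ or $E_v<(y-\eta)t$.
 \item In one of the first $L$ calls, the fill bits for the channel erasures of $v$, or their complement, contain at most $(1-x+2\eta)t$ ones.
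 \item The first accepting call of $v$ is among its first $L$ calls and miscorrects.
\end{enumerate}
The first property has probability $o(1)$. In its absence, the second has probability at most $2L\,2^{-tR(x-2\eta,\,y-\eta)}=o(1)$. The third requires a decodable test word of weight greater than $t$. By \eqref{eq:active} and Lemma~\ref{lem:syn}, applied to the muted process, its probability is at most $2Lq+o_n(1)=o(1)$.

Apply Lemma~\ref{lem:sparse}(b) to the noisy edges, with $a=(x+y)t$ and $\kappa=\eta t/2$. With probability $1-o(1)$, it yields a set $\bar B$ of size $o(1)m$. Suppose that $v$ is the first CN outside $\bar B$ that accepts within $L$ iterations. So far, only CNs of $\bar B$ have accepted, so fewer than $\eta t$ noisy edges of $v$ have changed. Both test words of $v$ then have weight greater than
\[
 (x-\eta)t+(1-x+2\eta)t-\eta t=t .
\]
Thus, $v$ miscorrects and belongs to $B$, which is a contradiction. Hence, only CNs of $\bar B$ accept within $L$ iterations.\hfill$\square$

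\end{document}
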